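# Quantized Gossip versus Ideal Gossip: Convergence Time from an Arbitrary Initial State

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the average-preserving gossip algorithm in which $\nu$ agents exchange values rounded to the nearest integer, with a fixed step size $\varepsilon\in(0,1/2]$. The known bounds on its convergence time concern the worst initial state and are at least quadratic in $\nu$. Here the algorithm is compared with ideal (unquantized) gossip for each individual initial state. Suppose that at each step a random agent calls a random neighbor. Suppose also that ideal gossip, run on the data rounded to grids of spacing $\varepsilon$, attains an accuracy of $\delta/4$ grid units in $T$ steps, where $\delta\le1/2$. It is shown that, with high probability, the transmitted values differ by at most one after $(\log\nu/\delta)^C(T+\nu)$ steps, on every connected graph and for any initial range. The exponent $C$ depends on $\varepsilon$. If the rounded average is at least $\delta$ grid units away from a discrete set of critical values, the steady state is also reached by then. A version for arbitrary edge probabilities is given. For independent samples of a fixed bounded non-critical law, the steady state is reached in $O(\nu\log^3\nu)$ steps on every connected graph, and this order is attained on cycles.**

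## I. INTRODUCTION

Averaging the measurements of a group of agents is a basic task in distributed computation [1]. A gossip algorithm performs it through pairwise exchanges along randomly selected edges, and its speed is well understood when real numbers can be transmitted [2]. Over digital links the messages must be quantized, and the question is how much time this costs.

Quantized consensus was introduced in [3] for agents holding integers. The works [4], [5] consider real-valued agents that exchange rounded values and preserve the average. Lavaei and Murray [6], [7] prove that this algorithm reaches a steady state for every step size $\varepsilon\in(0,1/2]$. They place its worst-case expected convergence time between $\Phi$ and $\nu(K+2)\Phi/\varepsilon$, where $K$ is the initial range and $\Phi$ is the largest hitting time of the underlying random walk. Hitting and meeting times also govern the bounds for integer-valued agents in [8], [9], [10].

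Such bounds cannot distinguish one input from another. Moreover, $\Phi$ is at least of order $\nu^2$ on every graph, and is of order $\nu^3$ on a path. The authors of [5], who compare the quantized and ideal algorithms by simulation, remark that bounds of this kind are usually very conservative. The state that produces the lower bound in [6] is indeed special, since its total mass lies exactly on the border between two types of steady state.

Comparisons with an ideal process are familiar in discrete load balancing [11]. With randomized rounding, a constant discrepancy is reached within the worst-case spectral time of the ideal process [12], and the constant is reduced to three in [13]. Random inputs are treated in [14], where the discrepancy bound contains an additive term $\sqrt{\log\nu}$. For ideal gossip with independent inputs, approximate consensus takes $O(\log^2\nu)$ exchanges per edge [15]. These results do not cover the algorithm of [4]–[7]. Its rounding is deterministic, so the errors are biased, and two agents in the same quantization cell do not interact.

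In this paper, the quantized algorithm is compared with the ideal one for each initial state separately. Consider first the natural rule in which a random agent calls a random neighbor. The following statements hold with high probability on every connected graph, with constants depending on $\varepsilon$.

- Let $T$ be the time that ideal gossip needs to average the same data, rounded to resolution $\varepsilon$, to a constant accuracy. After $(T+\nu)\,\mathrm{polylog}\,\nu$ steps the transmitted values differ by at most one. No assumption is made on the initial state. For $\varepsilon\le1/4$, the data need not be rounded.
- If the rounded average is $\delta$ grid units away from criticality, the steady state of [6] is reached after $(\log\nu/\delta)^C(T+\nu)$ steps, where $T$ now refers to accuracy $\delta/4$. A power of $1/\delta$ is unavoidable.
- For independent samples of a fixed bounded non-critical law, $O(\log^3\nu)$ exchanges per agent suffice. This is sharp on cycles.

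For arbitrary edge probabilities, the additive term $\nu$ is replaced by the time needed to average white noise, and $\log\nu$ by $\log(\nu/\lambda_2)$, where $\lambda_2$ is the algebraic connectivity.

Several tools are borrowed. The integer coordinates extend the symbolic dynamics of [4], [5]. When only two cells are occupied, the algorithm resembles the parking process, whose subcritical tail on $\mathbb Z^d$ is determined in [16]. The exponent $1/3$ found there for $d=1$ corresponds to the $\log^3\nu$ above. Lemma 5 uses the odometer method of [17], with a martingale correction as in [16], and the stirring construction of [18]. Lemma 6 uses a quadratic potential in the spirit of [12] and an interpolation argument going back to [19]. The main difficulty here is that mass moves on both sides of the target cell, on an arbitrary graph. It is handled by Lemmas 2–4.

Section II formulates the problem. Section III proves the upper bounds, Section IV gives examples on their sharpness, and Section V concludes the paper.

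## II. PROBLEM FORMULATION AND PRELIMINARIES

Let $\mathcal G$ be a connected graph with $\nu\ge3$ vertices, whose edges carry probabilities $p_e>0$ summing to one. For $e=(i,j)$, write $\nabla_ef=f_i-f_j$, and let $P_e$ be the Laplacian of this single edge, so that $g^TP_ef=\nabla_eg\,\nabla_ef$. The weighted Laplacian is $P=\sum_ep_eP_e$. Denote its second smallest eigenvalue by $\lambda_2$, and set
$$\ell:=\log(\nu/\lambda_2).$$
Since $P$ has trace 2, one has $\ell\ge\log\nu$.

Fix $\varepsilon\in(0,1/2]$, and let $m=\lceil1/\varepsilon\rceil$ and $q(x)=\lceil x-1/2\rceil$. The set $\{x:q(x)=r\}$ is called cell $r$. At each step, an edge $e$ is drawn independently with probability $p_e$.

*Algorithm 1 (quantized gossip):* $\ x[k+1]=x[k]-\varepsilon P_e\,q(x[k])$.

*Algorithm 2 (ideal gossip):* $\ z[k+1]=z[k]-\varepsilon P_e\,z[k]$.

Scalar functions and inequalities act entrywise on vectors, $q$ abbreviates $q(x)$, and a bar denotes the average of the entries. The term *with high probability* (w.h.p.) means with probability at least $1-\nu^{-a}$, where $a$ is an arbitrary fixed number. The positive constants $C$ and $c$ depend only on $\varepsilon$ and $a$, and may change between occurrences.

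*Definition 1:* For $r\in\mathbb Z$, the vector of *heights* above the threshold $r+1/2$ is
$$y^r:=\left\lceil\frac{x-r-1/2}{\varepsilon}\right\rceil .$$

A step subtracts $P_eq$ from $y^r$, so $\bar y^r$ is conserved. Moreover, $2\le y^{r-1}-y^r\le m$. If $1/\varepsilon$ is an integer, all the vectors $y^r$ differ by constants.

*Definition 2:* Let $k_1$ be the first step at which either all agents lie in one cell, or $y^r\in\{0,1\}^\nu$ for some $r$. Let $k_2$ be the first step at which $\max_iq_i-\min_iq_i\le1$.

Thus $k_1$ is the time of entry into the steady-state sets of [6].

*Definition 3:* A state is *centered* if $\bar y^1\le-1/2<\bar y^0$. Its *margin* is then $\min\{|\bar y^0|,|\bar y^0-1|\}$. It is *critical* if its margin is zero.

Exactly one integer translate of any state is centered, and Algorithm 1 commutes with integer translations. A centered state has $\bar y^{-1}>3/2$. The margin is at least $1/2$ whenever $\bar x$ is at distance at least $3\varepsilon/2$ from every half-integer.

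For a fixed $r$, put $\phi=y^r-(q-r)$ and $w^r=(q-r)^+$. Selecting the edge $(i,j)$ produces
$$y_i^r\leftarrow\phi_i+(q_j-r),\tag{1}$$
and likewise at $j$. Along the grid $x_i[0]+\varepsilon\mathbb Z$, both $q_i$ and $\phi_i$ are nondecreasing. At the heights $-1,0,1,2$, the values of $\phi_i$ are $-1,0,0,1$. The following properties result.

**(P1)** Two runs on the same grids, driven by the same edges, remain ordered if they start ordered. Hence $\max_i q_i$ never increases and $\min_i q_i$ never decreases. The conditions in Definition 2 persist once they hold.

**(P2)** One has $w^r\le(y^r)^+\le mw^r$ and $|q-r-\varepsilon y^r|\le1$.

**(P3)** Since $(y^r)^+=\phi^++w^r$, the update (1) changes $(y_i^r)^+$ by $w_j^r-w_i^r$ minus a nonnegative integer. This integer is called the number of *absorptions* at $i$. It is positive if $\phi_i<0<q_j-r$. In particular, a negative height cannot become nonnegative without an absorption at that vertex.

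**(P4)** The reflection $x\mapsto1-x$ is a symmetry that sends $q$ to $1-q$ and $y^r$ to $1-y^{-r}$. Ties at the thresholds are removed beforehand by subtracting a tiny constant from $x[0]$, which changes none of the finitely many heights involved.

*Definition 4:* For $s\ge1$ and $\beta>0$, define
$$R_s:=(I+sP)^{-1},\qquad \alpha(s):=\max_v(R_s)_{vv}-\frac1\nu,\qquad \tau(\beta):=\min\{s\ge1:\alpha(s)\le\beta\}.$$

The matrix $R_s$ is symmetric and stochastic, and $\alpha$ decreases to zero. The vector $R_sz[0]$ is the expected state of Algorithm 2 after a geometric number of steps with mean $s/\varepsilon$. Four facts will be used, in which $\psi$ denotes column $v$ of $R_s$ and $\psi^\circ=\psi-1/\nu$.

**(R1)** $I=R_s+sPR_s$. Hence $|PR_s|_\infty\le2/s$.

**(R2)** For $S\ge s$, one has $R_S=\big(\frac sSI+(1-\frac sS)R_S\big)R_s$. Hence any constant upper or lower bound on $R_sf$ also holds for $R_Sf$.

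**(R3)** $|\psi^\circ|_2^2+s\,\psi^TP\psi=\psi^\circ_v\le\alpha(s)$. Also $|\psi^\circ|_\infty\le\alpha(s)$, because $R_s-\mathbf 1\mathbf 1^T/\nu$ is positive semidefinite.

**(R4)** $P\psi\ge-\psi/s$. Hence $\exp(-tP)\psi\le3\psi$ for $0\le t\le s$.

By (R3), $\tau(\beta)$ is a time in which the mean dynamics reduces unit white noise to variance $\beta$ about its average.

In the proofs, edge $e$ is selected at the rings of a Poisson clock of rate $p_e$, and $x(t)$ denotes the state at time $t$. For $t\ge C\log\nu$, the number of steps made by time $t$ lies in $[t/2,2t]$ w.h.p. It is therefore enough to work in continuous time.

Let $M_e$ be the compensated clock of edge $e$. For an adapted vector process $w$, define the martingale
$$N_w(t):=-\sum_e\int_0^tP_e\,w(t'-)\,dM_e(t').$$
Let $A^r[t,t']$ be the vector counting absorptions during $(t,t']$. Then
$$y^r(t)=y^r(0)-P\int_0^tq+N_q(t),\tag{2}$$
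$$(y^r)^+(t')-(y^r)^+(t)+A^r[t,t']=-P\int_t^{t'}w^r+N_{w^r}(t')-N_{w^r}(t).\tag{3}$$

## III. CONVERGENCE TIME

Until Theorem 1 has been proved, $K\ge2$ is an integer such that $1-K\le q(0)\le K$. By (P1), this bound holds at all times. The dependence on $K$ will be removed in Theorem 2.

*Lemma 1:* Let $|w|\le2K$, and let $\sigma$ be a stopping time such that $\int_0^\sigma|w_i|\le U$ for every $i$. For $0<\gamma\le1$,
$$\Pr\Big\{\sup_{t\le\sigma}|R_sN_w(t)|_\infty>\gamma\Big\}\le2\nu\exp\Big(-\frac{\gamma^2}{16K\alpha(s)(1+U/s)}\Big).$$

*Proof:* Let $\psi$ be a column of $R_s$. By (R3), the jumps of $\psi^TN_w$ are at most $8K\alpha(s)$ in size, and its predictable quadratic variation up to $\sigma$ is
$$\sum_ep_e(\nabla_e\psi)^2\int_0^\sigma(\nabla_ew)^2\le8KU\alpha(s)/s .$$
By Freedman's inequality [20, Appendix B], a martingale starting at zero, with jumps at most $b$ and predictable variation at most $V$, leaves $[-\gamma,\gamma]$ with probability at most $2\exp(-\gamma^2/(2V+2b\gamma/3))$. A union bound over the columns completes the proof. ■

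*Definition 5:* A run is *$(H,\gamma)$-quiet at scale $s$* if $|R_sN_w(t)|_\infty\le\gamma$ for all $t\le H$, whenever $w$ is $q$, $(q-r)^+$ or $(r+1-q)^+$ with $|r|\le K$.

This notion is invariant under reflection. Lemma 1 with $U=2KH$ has the following consequence.

**(Q)** For every constant $C'$ there is a constant $C$ such that, for any $B\ge K$ and $s\ge\tau(B^{-C}/\log\nu)$, the run is w.h.p. $(B^{C'}s,B^{-C'})$-quiet at scale $s$.

In Lemmas 2–4, the run is fixed and is $(H,\gamma)$-quiet at scale $s$, with $\gamma\le1$. For $t\le t'\le H$, $S\ge s$ and $|r|\le K$, the relations (3), (R1) and (R2) give
$$R_S\big((y^r)^+(t')+A^r[t,t']\big)\le R_S(y^r)^+(t)+2\gamma+4Kt'/S.\tag{4}$$

*Lemma 2:* There is a time $t_0=CKs$ such that, for $|r|\le1$ and $t_0\le t\le H$, one can write $y^r(t)=f+Pg$ with
$$\min R_sy^r(0)-\gamma\le f\le\max R_sy^r(0)+\gamma,\qquad|g|_\infty\le3t .$$

*Proof:* Put $\omega=q-r-\varepsilon y^r$ and $X=R_s(y^r-N_q)$. By (2), $X$ is absolutely continuous and satisfies $\dot X=-\varepsilon PX-Pb$, where $b=\varepsilon R_sN_q+R_s\omega$. By (P2), $|b|_\infty\le2$. Hence
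$$X(t)=\exp(-\varepsilon tP)R_sy^r(0)+Pg_1,\qquad|g_1|_\infty\le2t.$$
By (R1), $y^r=X+R_sN_q+sPR_sy^r$. Take
$$f=\exp(-\varepsilon tP)R_sy^r(0)+R_sN_q(t),\qquad g=g_1+sR_sy^r(t),$$
and note that $|y^r|_\infty\le CK$. ■

The next two lemmas assume that
$$R_sy^1(0)\le-\tfrac14,\qquad R_sy^{-1}(0)\ge\tfrac54.\tag{5}$$
This assumption is invariant under reflection. Since $0\le y^{r-1}-y^r\le m$, it implies $|R_sy^r(0)|_\infty\le2m$ for $|r|\le1$.

*Lemma 3:* Assume (5) and $\gamma\le1/K$. There is a deterministic time $t_1\in[t_0,K^Cs]$ such that $R_S(q(t)^2)\le C$ whenever $t_1\le t\le H$ and $S\ge K^2t$.

*Proof:* The idea is that an agent can stay at a high level only by revisiting it often, and each return costs an absorption.

Let $t_0\le\theta\le t/2$. By Lemma 2, (R1) and (P2), the vectors $R_\theta y^0$ and $R_\theta q$ are bounded by $C$ throughout $[\theta,2\theta]$. For an interval $J\subset[\theta,2\theta]$, put $u=\int_Jq$. Then $|R_\theta u|_\infty\le C\theta$, while (2) and (R2) give $|R_\theta Pu|_\infty\le C$. Since $u=R_\theta u+\theta R_\theta Pu$, there is a constant $C_0$ such that
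$$\Big|\int_Jq_i\Big|\le C_0\theta\quad\text{for every vertex }i.\tag{6}$$

Let $r\ge r_0:=\lceil2C_0\rceil+1$. Cut $[\theta,2\theta]$ into $n=\lfloor(r-1)/C_0\rfloor$ equal pieces, noting that $n\ge\max\{2,cr\}$. By (6), every piece contains a time at which $q_i\le r-1$, and hence $y_i^r<0$. Suppose that a piece other than the first contains a time at which $q_i>r$. By (P3), an absorption occurs at $i$ in this piece or in the preceding one. Therefore
$$A_i^r[\theta,2\theta]\ge\frac n{2\theta}\int_{3\theta/2}^{2\theta}\mathbf 1\{q_i>r\}.\tag{7}$$

Fix a column $\psi$ of $R_S$, and put $Q=\sum_{r\ge r_0}\psi^T(y^r)^+$. At most $K$ terms are nonzero. By (P2),
$$\sum_{r\ge r_0}r\,\mathbf 1\{q_i>r\}\ \ge\ \sum_{r\ge r_0}(q_i-r)^+\ \ge\ \frac1m\sum_{r\ge r_0}(y_i^r)^+ .$$
When (4) is summed over these thresholds, the total error is at most 6. In particular, $Q\ge Q(2\theta)-6$ on $[\theta,2\theta]$. Combining this with (7) gives
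$$Q(2\theta)+c\,\big(Q(2\theta)-6\big)\le Q(\theta)+6 .$$

Since $Q(t_0)\le CK^2$, it takes $C\log K$ doublings to reach a time $t_1\le K^Cs$ with $Q(t_1)\le C$. Then $Q(t)\le C$ by (4). Finally, $\psi^T(q^+)^2\le C(1+Q)$, and reflection gives the same bound for the negative part of $q$. ■

*Lemma 4:* Assume (5). There are deterministic numbers $t_2,S\in[t_0,K^Cs]$ such that, if $H\ge t_2$ and $\gamma\le K^{-C}$, then
$$R_S\max\{y^1(t_2),-1\}\le-c.$$

*Proof:* Write $y=y^1$, $w=w^1$ and $A=A^1$. Let $\Lambda$ be a large integer, to be fixed at the end. The constants in this proof do not depend on it. Set
$$t_2=\Lambda^\Lambda t_1,\qquad S=\Lambda K^2t_2,$$
and require $\gamma\le1/(K\Lambda)$. The error in (4) is then at most $6/\Lambda$ up to time $t_2$.

Fix a column $\psi$ of $R_S$. By Lemma 3, $\psi^Ty^2\le C$ and $\psi^Tw^2\le C$ throughout $[t_1,t_2]$. By (4), $\psi^TA[t_1,t_2]\le C$. Hence there is a time $t=\Lambda^jt_1$, with $0\le j<\Lambda$, such that
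$$\psi^TA[t,\Lambda t]\le C/\Lambda.$$
Let $F$ be the set of vertices with an absorption during $(t,\Lambda t]$, so that $\psi(F)\le C/\Lambda$. Define
$$Z=\{i:y_i(t)<0\}\setminus F,\qquad u=\int_t^{\Lambda t}w .$$
By (P3), $u$ vanishes on $Z$.

Let $Y$ be an auxiliary random walk with generator $-P$ and initial law $\psi$. Expectations in this proof concern $Y$ alone. Put $\theta=\sqrt\Lambda\,t$, and let $\sigma$ be the minimum of $\theta$ and the hitting time of $Z$. By (R4), the law of $Y$ is at most $3\psi$ up to time $\theta$. For any vector $g$, Dynkin's formula reads
$$\mathbb E\int_0^\sigma(Pg)(Y_{t'})\,dt'=\mathbb E\,[g(Y_0)-g(Y_\sigma)].\tag{8}$$

Lemma 2 gives $y(t)\le-1/8+Pg$ with $|g|_\infty\le3t$. Outside $Z$, one has $y(t)\ge-|y(t)|\mathbf 1_F$. Integrating these two inequalities along $Y$, and using the Cauchy–Schwarz inequality, yields
$$\tfrac18\mathbb E\sigma\le6t+3\theta\,\psi^T\big(|y(t)|\mathbf 1_F\big)\le6t+C\theta/\sqrt\Lambda\le Ct .$$
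Thus $\Pr\{\sigma=\theta\}\le C/\sqrt\Lambda$.

Next, let $\xi=R_s(N_w(\Lambda t)-N_w(t))$, so that $|\xi|_\infty\le2\gamma$. By (3) and (R1),
$$P(u-s\xi)\le y^+(t)+\xi.$$
Apply (8) to $u-s\xi$. Since $u=0$ on $Z$, $s\le\theta$ and $\psi^Tu^2\le C(\Lambda t)^2$,
$$\psi^Tu\le\mathbb E\,[u(Y_\theta);\sigma=\theta]+C\theta\le C\Lambda^{3/4}t .$$
Hence $\psi^Tw\le C\Lambda^{-1/4}$ at some time in $[t,\Lambda t]$. By (P2) and (4),
$$\psi^Ty^+(t_2)\le C\Lambda^{-1/4}.\tag{9}$$

On the other hand, Lemma 2 and (R1) give $\psi^Ty(t_2)\le-1/8+6t_2/S\le-1/16$. Let $D=\{i:y_i(t_2)<0\}$. Since $\psi^Ty(t_2)^2\le C$, the Cauchy–Schwarz inequality gives $\psi(D)\ge c$. Now $\max\{y(t_2),-1\}=y^+(t_2)-\mathbf 1_D$, so the claim follows from (9) by fixing $\Lambda$ large enough. ■

Lemma 4 says that the heights can be raised to $-1$ without losing their negative local average. The raised state has no agent below cell 1. States of this kind are treated next.

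*Lemma 5:* Let $r\in\{0,1\}$ and $0<\kappa\le1$. Assume that
$$q(0)\ge r,\qquad R_Sy^r(0)\le-\kappa,\qquad S\ge\tau\big((\kappa/K)^C/\log\nu\big).$$
Then, w.h.p., $\int_0^\infty w^r\le CKS$, and all agents are in cell $r$ by time $(K/\kappa)^CS\log\nu$.

*Proof:* Write $y=y^r$ and $w=q-r\ge0$, and let $u(t)=\int_0^tw$. One has $-m\le y\le2mK$. By (1), a nonnegative height stays nonnegative.

Let $\sigma$ be the first time at which an entry of $u$ reaches $U:=5mKS$. By Lemma 1, w.h.p. the process $\xi=R_SN_w$ satisfies $|\xi|_\infty\le\kappa/4$ up to time $\sigma$. On this event, (2) and (R1) give, for every finite $t\le\sigma$,
$$y(t)=f+Ph,\qquad f:=R_Sy(0)+\xi(t)\le-\tfrac34\kappa,\qquad h:=Sf-u(t).$$
At a vertex $v$ minimizing $h$, one has $(Ph)_v\le0$, so $y_v(t)<0$. The height of $v$ has therefore been negative throughout, and $u_v(t)=0$. Consequently,
$$u_i(t)\le S(f_i-f_v)<U\quad\text{for all }i.$$
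Since $u$ is continuous, $\sigma=\infty$. This proves the first claim.

On the same event, $|h|_\infty\le2U$ at all times. With $S'=16U/\kappa$, (R1) gives $R_{S'}y(t)\le-\kappa/2$. The set $D(t)=\{i:y_i(t)<0\}$ therefore satisfies
$$R_{S'}\mathbf 1_{D(t)}\ge\kappa/(2m).\tag{10}$$

Consider now any time $t$ at which (10) holds, and let $W=\sum_iy_i^+$. Place a marker on each vertex of positive height. There are at least $W(t)/(2mK)$ markers. Whenever an edge is selected, exchange the markers, if any, on its two ends. The markers remain on distinct vertices, and each performs the walk with generator $-P$. After an independent exponential time $\Delta$ of mean $S'$, each lies in $D(t)$ with probability at least $\kappa/(2m)$, by (10).

For a marker that ends in $D(t)$, there are two possibilities.

- Its vertex had positive height throughout its journey. Then its final vertex passed from a negative to a positive height, so an absorption occurred there.
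- At some first step it arrived at a vertex whose new height was not positive. By (1) and (P3), an absorption occurred at that step.

Each absorption is charged at most once in each case. Since $W$ decreases by the number of absorptions, the conditional expectation of $W(t+\Delta)$ is at most $(1-c\kappa/K)W(t)$.

Repeat this over $n=\lceil C(K/\kappa)\log(\nu K)\rceil$ successive exponential periods. Let $G$ be the event that (10) holds at the start of every period. It holds w.h.p., and the final value of $W$ satisfies
$$\mathbb E[W\mathbf 1_G]\le2mK\nu\,(1-c\kappa/K)^n.$$
Since $W$ is an integer, it is zero w.h.p. The periods last at most $2nS'$ in total, w.h.p., which completes the proof. ■

*Proposition 1:* Assume (5) and $s\ge\tau(K^{-C}/\log\nu)$. Then, w.h.p.,
$$\int_{t_2}^\infty\big((q-1)^++(-q)^+\big)\le K^Cs,$$
and $q\in\{0,1\}^\nu$ from time $K^Cs\log\nu$ on.

*Proof:* By (Q), the conclusion of Lemma 4 holds w.h.p. At time $t_2$, start a second run from the heights $\max\{y^1(t_2),-1\}$, using the same clocks. It dominates the original run by (P1). By the Markov property, Lemma 5 applies to it with $r=1$ and $\kappa=c$. This proves both claims for $(q-1)^+$. Reflection proves them for $(-q)^+$. ■

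*Theorem 1:* Let $x[0]$ be centered, with $1-K\le q(x[0])\le K$ for an integer $K\ge2$, and let $0<\delta\le1/2$. Assume that
$$s\ge\tau\big((\delta/K)^C/\log\nu\big),\qquad |R_sy^r[0]-\bar y^r|_\infty\le\delta/2\quad\text{for }r=-1,0,1.\tag{11}$$
Then, w.h.p.,
$$k_2\le(K/\delta)^Cs\log\nu.$$
If the margin of $x[0]$ is at least $\delta$, the same bound holds w.h.p. for $k_1$.

*Proof:* Centering and (11) imply (5), so Proposition 1 gives the bound on $k_2$. For $k_1$, put $B=K/\delta$ and $y=y^0$. All the times and scales chosen below are within the reach of (Q), and one may take $\gamma\le\delta/64$. There are three cases.

*Case 1: $\bar y\le-\delta$.* Let $b=(1-y^{-1})^+$, which is the reflection of $(y^1)^+$. By (P2), $b\le m(-q)^+$. By Proposition 1, there is a deterministic $t_3\le B^Cs$ such that every entry of $b$ has time average at most $\delta/32$ over $[t_2,t_3]$. Let $S=64Kt_3/\delta$.

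For each column $\psi$ of $R_S$, one has $\psi^Tb\le\delta/32$ at some time in this interval. The reflected form of (4) then gives $\psi^Tb(t_3)\le\delta/8$. Lemma 2 gives
$$R_Sy(t_3)\le-\delta/2+\gamma+6t_3/S\le-\delta/4.$$

The state with heights $y(t_3)+b(t_3)$ dominates $x(t_3)$ and has $q\ge0$. It satisfies the assumptions of Lemma 5 with $r=0$ and $\kappa=\delta/8$. Hence the original run has $q\le0$ by time $B^Cs\log\nu$. Together with Proposition 1, this places all agents in cell 0.

*Case 2: $\bar y\ge1+\delta$.* This is the reflection of Case 1.

*Case 3: $\delta\le\bar y\le1-\delta$.* By (R2), the assumptions (11) also hold at scale $s'=s\log\nu$. Apply (Q) and Lemma 2 at this scale. Choose $t_4\in[CKs',K^Cs']$ so that $q\in\{0,1\}^\nu$ from time $t_4$ on, w.h.p. For $t\ge0$, put
$$u(t)=\int_{t_4}^{t_4+t}(1-q),\qquad N(t)=N_q(t_4+t)-N_q(t_4).$$
Since $1-y\le m(1-q)$ after time $t_4$, equation (2) gives
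$$m\dot u+Pu\ge1-y(t_4)-N(t).\tag{12}$$

Let $\theta=48t_4/\delta$ and $\Delta=C\theta/\delta$. For $t\le\Delta$, Lemma 2 and (R2) give
$$R_\theta\big(1-y(t_4)-N(t)\big)\ge\delta/2-3\gamma-6t_4/\theta\ge\delta/4 .$$
Set $\rho(t)=\exp(-t/(m\theta))/(m\theta)$ and $\hat u=\int_0^\Delta\rho u$. Multiply (12) by $\rho$ and integrate by parts. The left side becomes
$$\theta^{-1}(I+\theta P)\hat u+m\rho(\Delta)u(\Delta).$$
Applying $R_\theta$ and using $u(\Delta)\le\Delta$ yields
$$\frac{\hat u}\theta\ge\frac\delta4\Big(1-\exp\Big(-\frac{\Delta}{m\theta}\Big)\Big)-\frac\Delta\theta\exp\Big(-\frac{\Delta}{m\theta}\Big)>0,$$
provided the constant in $\Delta$ is large enough.

Thus every agent visits cell 0 during $[t_4,t_4+\Delta]$. Because $q\le1$ everywhere, (1) shows that a height at most 1 remains at most 1. Hence $y\le1$ at time $t_4+\Delta$, and reflection gives $y\ge0$. Since $t_4+\Delta\le B^Cs\log\nu$, the proof is complete. ■

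To remove the dependence on the initial range, Algorithm 1 is now coupled with Algorithm 2. The next lemma makes no assumption on the initial state.

*Lemma 6:* Fix $r$, $t$ and $s\ge1$. Let $z$ follow Algorithm 2 from $y^r(0)$, with the same clocks as Algorithm 1. Then, w.h.p.,
$$|y^r(t)-z(t)|_\infty\le C\ell^3,\qquad|R_s(y^r(t)-z(t))|_\infty\le2t/s+C\ell^3\sqrt{\alpha(s)} .$$

*Proof:* Let $\omega=q-r-\varepsilon y^r$, so that $|\omega|_\infty\le1$. Write $y^r-z=f+\rho$, where
$$f(t)=-P\int_0^t\exp(-\varepsilon(t-t')P)\,\omega(t')\,dt' .$$
By (R1), $|R_sf(t)|_\infty\le2t/s$. The terms $f$ and $\rho$ are bounded separately.

*The term $f$.* For a real vector $g$ with $|g|_\infty\le1$, consider $F(\zeta)=(\exp(-\zeta P)g)_v$. Its modulus is at most 1 on the positive axis and at most $\sqrt\nu$ on the closed right half-plane. The three-lines theorem, applied in the variable $\log\zeta$, gives $|F(\zeta)|\le\nu^{|\arg\zeta|/\pi}$. Hence $|F|\le2$ on the disc with center $t>0$ and radius $t/(2\log\nu)$. Cauchy's estimate then gives
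$$|P\exp(-tP)|_\infty\le4\log\nu/t.$$
This norm is also at most 2, and it is at most $\sqrt\nu\,\lambda_2\exp(-\lambda_2t)$ for $t\ge\nu/\lambda_2$. Its integral over $t>0$ is therefore at most $C\ell^2$. Consequently, $f$ and $h:=\varepsilon f+\omega$ are bounded at all times by a deterministic number $B_0=C\ell^2$.

*The term $\rho$.* This process starts at zero and has zero sum. It drifts at rate $Ph$, and it jumps by $-P_e(\varepsilon\rho+h)$ when edge $e$ rings. Set $\Gamma=72B_0^2/\varepsilon$. For $|\vartheta|_\infty\le1/(24B_0)$, define
$$\Psi_\vartheta=\exp\big(\vartheta^T\rho-\Gamma|\vartheta|_2^2\big).$$
With $a_e=\nabla_e\vartheta\,\nabla_e\rho$ and $b_e=\nabla_e\vartheta\,\nabla_eh$, the drift of $\Psi_\vartheta$ is
$$\Psi_\vartheta\sum_ep_e\big(\exp(-\varepsilon a_e-b_e)-1+b_e\big).\tag{13}$$

Put
$$\kappa=\tfrac43\varepsilon\le\tfrac23,\qquad D_e=\tfrac38\Gamma(\nabla_e\vartheta)^2,\qquad X_e=-b_e/(1-\kappa).$$
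Then $|X_e|\le6B_0|\nabla_e\vartheta|\le1/2$ and $\kappa D_e\ge X_e^2$. By convexity of the exponential, and because $\exp(X-X^2)\le1+X$ for $X\ge-1/2$,
$$\exp(-\varepsilon a_e-b_e)\le\kappa\exp(-\tfrac34a_e+D_e)+(1-\kappa)(1+X_e).$$
Let $\vartheta_e=(I-\frac34P_e)\vartheta$. Then $|\vartheta_e|_\infty\le|\vartheta|_\infty$, and a direct calculation gives
$$\Psi_{\vartheta_e}=\Psi_\vartheta\exp(-\tfrac34a_e+D_e).$$
Hence (13) is at most $\kappa\sum_ep_e(\Psi_{\vartheta_e}-\Psi_\vartheta)$.

It follows that $G(t)=\sup_\vartheta\mathbb E\Psi_\vartheta(t)$ satisfies
$$\exp(\kappa t)G(t)\le1+\kappa\int_0^t\exp(\kappa t')G(t')\,dt'.$$
Gronwall's inequality gives $G\le1$. By Markov's inequality, for any fixed vector $g$ one has, w.h.p.,
$$|g^T\rho(t)|\le CB_0|g|_2\log\nu.$$
Apply this to the coordinate vectors and to the vectors $\psi^\circ$ of (R3), for which $\psi^T\rho=(\psi^\circ)^T\rho$. ■

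*Theorem 2:* Fix an arbitrary initial state, an integer $T\ge0$ and $0<\delta\le1/2$. Define
$$k^*:=(\ell/\delta)^C\Big(T+\tau\big((\delta/\ell)^C\big)\Big).\tag{14}$$
Run Algorithms 1 and 2 with the same edges. The following implications hold w.h.p.

i) Let $x[0]$ be centered. If Algorithm 2, started from $y^r[0]$, satisfies $|z[T]-\bar y^r|_\infty\le\delta/4$ for each $r=-1,0,1$, then $k_2\le k^*$.

ii) If, in addition, the margin of $x[0]$ is at least $\delta$, then $k_1\le k^*$.

iii) Let $\varepsilon\le1/4$. If Algorithm 2, started from $x[0]$ itself, satisfies $|z[T]-\bar x|_\infty\le1/8$, then every agent transmits $\lfloor\bar x\rfloor$ or $\lfloor\bar x\rfloor+1$ from step $k^*$ on.

*Proof:* Let $t=2T+C\log\nu$. At least $T$ steps are made by time $t$, w.h.p., and $|z-\bar z|_\infty$ never increases under Algorithm 2. Choose
$$s=\max\big\{16t/\delta,\ \tau((\delta/\ell)^C)\big\}.$$
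Let $z^r$ be the ideal trajectory started from $y^r[0]$. By Lemma 6, w.h.p., for $r=-1,0,1$,
$$|y^r(t)-z^r(t)|_\infty\le C\ell^3,\qquad|R_s(y^r(t)-z^r(t))|_\infty\le\delta/4.\tag{15}$$

Under the premise of (i), it follows that $x(t)$ satisfies (11) with $K=\lceil C\ell^3\rceil$. Centering and the margin are conserved. Theorem 1 and the Markov property at time $t$ now prove (i) and (ii).

For (iii), translate by an integer so that $0\le\bar x<1$. Algorithm 2 is linear, preserves order and fixes constants. The premise therefore gives
$$z^1(t)\le\frac{9/8-3/2}\varepsilon+1\le-\frac12,\qquad z^{-1}(t)\ge\frac{-1/8+1/2}\varepsilon\ge\frac32 .$$
Since $z^{-1}-z^1\le2m$, both vectors are bounded by $C$. By (15), $x(t)$ satisfies (5) with $K=\lceil C\ell^3\rceil$. Proposition 1 completes the proof. ■

*Remark 1:* The hitting time $\Phi$ does not appear in (14), and the initial range enters only through $T$. Thus, away from criticality, the ideal averaging time studied in [2] also controls the quantized algorithm.

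### A. Natural edge probabilities

Suppose that a uniformly chosen agent calls a uniformly chosen neighbor. In terms of the degrees $d_i$,
$$p_{ij}=\frac1\nu\Big(\frac1{d_i}+\frac1{d_j}\Big).\tag{16}$$

*Lemma 7:* Under (16), every connected graph satisfies $\alpha(s)\le\sqrt{40\nu/s}$ and $\ell\le C\log\nu$.

*Proof:* Let $\psi$ be column $v$ of $R_s$. Put $\beta=\psi^\circ_v>0$ and $\mathcal A=\{i:\psi^\circ_i>\beta/2\}$. This is a proper subset of the vertices, it contains $v$, and $|\mathcal A|\le2/\beta$.

Regard the $p_{ij}$ as conductances. Take a shortest path $v=v_0,\dots,v_n$ to the set of vertices that have a neighbor outside $\mathcal A$. All neighbors of $v_0,\dots,v_{n-1}$ lie in $\mathcal A$, and each is adjacent to at most three vertices of the path. The path therefore has resistance at most
$$\nu\sum_{i<n}d_{v_i}\le3\nu|\mathcal A|.$$
If $v_n$ has $j\ge1$ neighbors outside $\mathcal A$, the corresponding edges have parallel resistance at most $\nu(j+|\mathcal A|)/j\le2\nu|\mathcal A|$.

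The effective resistance from $v$ to the complement of $\mathcal A$ is thus at most $10\nu/\beta$. The Dirichlet principle and (R3) give
$$\frac{(\beta/2)^2}{10\nu/\beta}\le\psi^TP\psi\le\frac\beta s ,$$
which is the first claim. For $s=160\nu^3$, it yields
$$\frac1{1+s\lambda_2}\le\operatorname{tr}R_s-1\le\nu\alpha(s)\le\frac12.$$
Hence $\lambda_2\ge1/(160\nu^3)$. ■

Substituting Lemma 7 into (14) gives the following.

*Corollary 1:* Under (16), Theorem 2 holds on every connected graph with
$$k^*=(\log\nu/\delta)^C\,(T+\nu).$$

*Corollary 2:* Assume (16), and let the $x_i[0]$ be independent samples of a fixed law with bounded support. There is a constant $C'$, depending also on this law, such that $k_2\le C'\nu\log^3\nu$ w.h.p. on every connected graph. Call the law *non-critical* if $\mathbb E\,y_1^r[0]\notin\{0,1\}$ for all $r$. For such a law, also $k_1\le C'\nu\log^3\nu$ w.h.p., for all sufficiently large $\nu$.

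*Proof:* Only a bounded number of thresholds are involved, and $K$ is bounded. Fix $\delta\in(0,1/2]$. For a non-critical law, take it small enough that all the numbers $\mathbb E\,y_1^r[0]$ are at distance at least $2\delta$ from $\{0,1\}$. By Hoeffding's inequality, the margin is then at least $\delta$, except with probability exponentially small in $\nu$.

Each entry of $R_sy^r[0]-\bar y^r$ has the form $(\psi^\circ)^Ty^r[0]$. This is a sum of independent bounded terms with total mean zero, and $|\psi^\circ|_2^2\le\alpha(s)$. Let $s$ be a large constant multiple of $\nu\log^2\nu$. By Lemma 7, $\alpha(s)\log\nu$ is then as small a constant as desired. Hoeffding's inequality shows that (11) holds w.h.p., and Theorem 1 applies. ■

## IV. EXAMPLES

Consider a cycle with $p_e=1/\nu$, which agrees with (16). Let every initial value be either $1/2+\varepsilon/2$ or $1/2-3\varepsilon/2$. The heights $y=y^0$ are then $1$ and $-1$, and the other vectors $y^r$ differ from $y$ by integer constants.

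*Proposition 2:* The following hold with probability tending to one as $\nu\to\infty$.

i) If the heights are independent and equal to 1 with probability $1/3$, then $k_1\ge c\nu\log^3\nu$. This law is non-critical, so the bound on $k_1$ in Corollary 2 is sharp.

ii) Let $L$ be odd, with $\log\nu\le L\le\sqrt\nu$ and $3L$ dividing $\nu$. Let arcs of $L$ heights 1 alternate with arcs of $2L$ heights $-1$. Then Theorem 1 applies with $K=2$, $\delta=1/3$ and $s=C\nu L^2$, while $k_1\ge cs\log\nu$. Hence the factor $\log\nu$ in its bound on $k_1$ cannot be removed.

*Proof:* In both cases $\bar y<0$, with probability tending to one, so some height is negative at all times. The steady state is therefore not reached while some height is positive.

Consider an arc of odd length $L$ whose heights are all initially 1. Since $q\ge0$, these heights remain nonnegative. Place a marker at the center of the arc, and move it as in Lemma 5. By (1), its vertex has positive height for as long as it stays in the arc.

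The walk killed outside the arc has the eigenfunction $\sin(\pi j/(L+1))$, which is maximal at the center. Its eigenvalue is at most $\pi^2/(\nu L^2)$. The marker thus stays in the arc until time
$$t=\tfrac1{40}\nu L^2\log\nu$$
with probability at least $\nu^{-1/4}$. For arcs separated by at least one vertex, these events depend on disjoint sets of clocks and are independent.

For (i), let $L$ be the largest odd integer not exceeding $\frac15\log\nu$. There are $\lfloor\nu/(L+1)\rfloor$ separated arcs. Each, independently, starts with all heights 1 and retains its marker with probability at least $3^{-L}\nu^{-1/4}\ge\nu^{-1/2}$. Hence at least one does so with probability tending to one.

For (ii), there are at least $\sqrt\nu/3$ separated arcs of heights 1, and the same conclusion follows. Here $\bar y=-1/3$. Summing twice over a period shows that $y[0]-\bar y=Pg$ with $|g|_\infty\le C\nu L^2$. Then (R1) and Lemma 7 give (11). ■

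The role of the margin can be seen on the complete graph with equal probabilities. Give one agent height 1, give $\delta\nu+1$ agents height $-1$, and give the others height 0, all on a common grid. Here $\delta\nu$ is an integer and $\delta<1/2$, so the margin is $\delta$. The steady state is reached when the single positive height meets a negative one. Thus $k_1$ is geometric with mean
$$\frac{\nu(\nu-1)}{2(\delta\nu+1)} .$$
For $\delta>0$, ideal gossip needs only $O(\nu\log(\nu/\delta))$ steps on this input [2]. A power of $1/\delta$ is therefore necessary in Corollary 1. At $\delta=0$, the example is a reflection of the extremal state of [6], and the mean equals $\Phi$.

## V. CONCLUSIONS

This paper compares uniformly quantized gossip with ideal gossip from a given initial state. For natural edge probabilities and a fixed step size, the transmitted values come within one level of each other in the ideal time for the rounded data plus $\nu$ steps, up to a polylogarithmic factor. If the margin is bounded away from zero, the same is true of the steady state. For independent bounded non-critical data, $O(\log^3\nu)$ exchanges per agent suffice on every connected graph, and cycles can require this many.

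The exponent $C$ depends on $\varepsilon$ and has not been optimized. The bound of Theorem 1 on $k_1$ is shown to be sharp only when the initial range and the inverse margin are bounded. It remains open whether a single multiplicative logarithm suffices for unbounded ranges, and non-uniform quantizers are not treated.
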